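\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}

\begin{document}

\title{Model-based deep equilibrium reconstruction with exactly optimal convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone operator learning (MOL) recovers an image as the equilibrium of a quadratic data term and a denoiser with Lipschitz constant $1-m$. Its convergence theorem guarantees a factor $1-\Theta(m^2)$ per iteration and assumes that a linear system is solved exactly in each iteration. Sliding methods for variational inequalities avoid such solves, but their exponents are optimal only up to constant factors. This paper finds the optimal exponent when both denoiser evaluations and data-gradient evaluations are counted. With one of each per iteration, the smallest worst-case relative error after $k$ iterations lies between $\rho^k$ and $2\rho^{k-1}$. Here $\rho$ is the larger of the Chebyshev factor and the factor obtained with exact solves. We also find the optimal rate for every integer ratio of the two budgets. It is given by hyperbolic functions when denoiser calls are more frequent, and by an elliptic integral when data calls are more frequent. One explicit algorithm, which stores four images, attains all of these rates for arbitrary nonlinear denoisers. The matching lower bounds hold for all deterministic algorithms and every prescribed order of the calls.
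\end{abstract}

\section{Introduction}
\noindent Many imaging systems record too few measurements to determine the image. Model-based methods supply the missing information through a denoiser, usually a convolutional neural network (CNN), which is combined with the forward model \cite{red,modl}. Deep equilibrium (DEQ) methods iterate this combination to a fixed point \cite{gilton}. Their memory use does not grow with the number of iterations, and their running time is set by the rate of convergence.

Pramanik, Zimmerman, and Jacob \cite{mol} introduced the MOL scheme, whose equilibrium is unique and stable for every forward model. Their convergence theorem gives a geometric rate for a damped iteration. For undersampled data and a $(1-m)$-Lipschitz denoiser, the guaranteed factor is at best $\sqrt{1-m^2/(2-m)^2}$. Each iteration also contains a linear solve, which is assumed exact and whose cost is not counted. Later work treats a gradient iteration under a local, joint condition on the network and the forward model \cite{mnm}, and inertial DEQ schemes with explicit regularizers \cite{ideq}.

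The strongest general results that we know for this type of equation come from variational inequalities. Accelerated mirror-prox \cite{amp} and sliding methods \cite{mps,kovalev,nguyen} handle the sum of a convex gradient and a monotone operator, and sliding methods bound the numbers of calls to the two terms separately. These works establish optimal orders of complexity. For a linearly convergent method, however, an undetermined constant in the complexity is an undetermined constant in the exponent of the error. Exact rates are known for a symmetric linear system \cite{golub,nem}, for a contraction \cite{park}, for linear problems with a prescribed spectral region \cite{azizian}, and for strongly convex minimization \cite{item,proxitem}. They do not cover the MOL equation, in which the denoiser is nonlinear, has no potential, and can only be evaluated forward.

The goal of this paper is to determine the exact rate for that equation. The contributions are as follows.
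\begin{itemize}
\item We give an algorithm with no linear solve. Using one denoiser call and one data call per iteration, it has error at most $2\rho^{k-1}$, while no deterministic algorithm can guarantee less than $\rho^k$ (Theorem \ref{thm:one}). The factor $\rho$ is the worse of the two factors that are optimal when one kind of call is free.
\item We find the optimal rate in closed form for every integer ratio of the two kinds of calls (Theorem \ref{thm:main}). This also settles all other ratios, apart from at most one interval between consecutive integers (Corollary \ref{cor:real}).
\item We prove lower bounds that depend on how the calls are interleaved (Proposition \ref{prop:lower}). They show that, for unequal budgets, the two classical single-oracle bounds cannot in general be attained together.
\item We obtain the smallest number of data calls per denoiser call that gives the same rate as an exact solve (Section \ref{sec:trade}).
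\end{itemize}

\section{Background}
Let $\mathbf b=\mathbf A\x+\mathbf n$ be noisy measurements of $\x\in\mathbb C^M$, and let $\lambda>0$. The MOL reconstruction $\x^*$ solves
\begin{equation}\label{eq:eq}
\underbrace{\lambda\mathbf A^H(\mathbf A\x-\mathbf b)}_{\mathcal G(\x)}+\underbrace{\x-\mathcal H(\x)}_{\mathcal F(\x)}=0 .
\end{equation}

\textbf{Assumption:} The denoiser $\mathcal H$ is $(1-m)$-Lipschitz with $0<m<1$. The eigenvalues of $\mathbf A^H\mathbf A$ lie in a known interval $[\mu_{\min},\mu_{\max}]$, where $0\le\mu_{\min}<\mu_{\max}$.

All vector norms are Euclidean. We use the constants
\begin{equation}\label{eq:const}
q=1-m,\quad a=1+\lambda\mu_{\min},\quad p=\frac{\lambda(\mu_{\max}-\mu_{\min})}2,\quad \tau=a+p,\quad \nu=a-q,\quad \kappa=\frac{m+\lambda\mu_{\max}}{m+\lambda\mu_{\min}} .
\end{equation}

\subsection{Monotone operator learning}
The iteration of \cite{mol} is
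\begin{equation}\label{eq:mol}
\x_{k+1}=(\mathbf I+\alpha\lambda\mathbf A^H\mathbf A)^{-1}\big((1-\alpha)\x_k+\alpha\mathcal H(\x_k)+\alpha\lambda\mathbf A^H\mathbf b\big).
\end{equation}
For $\mu_{\min}=0$, \cite[Proposition IV.2]{mol} gives the factor $\sqrt{1-2\alpha m+\alpha^2(2-m)^2}$. Under the assumption above, the triangle inequality already gives the better factor $q/a$ at $\alpha=1$. We use this elementary bound as the benchmark for methods with exact solves.

\subsection{Cost model}
A \emph{denoiser call} evaluates $\mathcal H$ at one point, and a \emph{data call} evaluates $\mathcal G$ at one point. Once $\mathcal G(0)$ is known, a data call is equivalent to a product with $\mathbf A^H\mathbf A$, which is the cost of a conjugate gradient step.

An algorithm is given $m,\lambda,\mu_{\min},\mu_{\max}$ and an initial image $\x_0$. It follows a \emph{schedule}, that is, an arbitrary order of the two kinds of calls that is fixed in advance. Its query points and its output $\hat\x$ are arbitrary deterministic functions of the earlier answers. Its worst-case error is the supremum of $\|\hat\x-\x^*\|/\|\x_0-\x^*\|$ over all dimensions, all problems satisfying the assumption, and all $\x_0\ne\x^*$. We write $\mathcal E(N,K)$ for the infimum of this error over all algorithms, with any schedule, that make at most $N$ denoiser calls and $K$ data calls.

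\section{Inversion-Free Equilibrium Algorithm}
\subsection{Symmetric form of the equation}
Put $\mathcal J=\mathcal H/q$ and $\mathcal C(\x)=((\tau-1)\x-\mathcal G(\x))/p$. Then \eqref{eq:eq} reads
\begin{equation}\label{eq:sym}
\tau\x=p\,\mathcal C(\x)+q\,\mathcal J(\x),\qquad \tau-p-q=\nu>0 .
\end{equation}
The map $\mathcal J$ is nonexpansive. The map $\mathcal C$ is affine, and its linear part $\mathbf C$ is Hermitian with $\|\mathbf C\|\le1$. Our upper bounds use only these properties. The solution $\x^*$ exists and is unique by the Banach fixed-point theorem.

\subsection{Proposed iterative algorithm}
The state is a pair $\bs=(\x,\z)$, which estimates $\bs^*=(\x^*,\mathcal C(\x^*))$. For any pair we write $\w=(\tau\x-p\z)/q$; at $\bs^*$ this equals $\mathcal J(\x^*)$. We also keep the last data query $\y$ and its answer $\mathcal C(\y)$. Given a constant $c>0$ and weights $\omega,U\ge0$, define
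\begin{equation}\label{eq:W}
W(\x,\z)=c\|\x\|^2+q\omega\big(\|\w\|^2-\|\x\|^2\big)+pU^2\big(\|\z\|^2-\|\x\|^2\big).
\end{equation}
This quadratic form has the $2\times2$ coefficient matrix
\[
\mathbf W=\begin{pmatrix}c-q\omega-pU^2+\omega\tau^2/q&-\omega\tau p/q\\-\omega\tau p/q&pU^2+\omega p^2/q\end{pmatrix}.
\]
The algorithm starts from $\x=\z=\y=\x_0$ and $\omega=U=0$. Each step makes one call and changes one weight. Primes denote values after the step, and $\dagger$ denotes the pseudo-inverse.

A \emph{denoiser step} raises $\omega$ to $\omega'\ge\omega$ and sets
\begin{equation}\label{eq:den}
\bs'=\bs+(\omega'-\omega)\,(\mathbf W')^{\dagger}\begin{pmatrix}\tau\\-p\end{pmatrix}\big(\mathcal J(\x)-\w\big).
\end{equation}
It is called admissible if the form $W-q(\omega'-\omega)\|\x\|^2$ is nonnegative.

A \emph{data step} raises $U$ to $U'>U$ and sets
\begin{equation}\label{eq:data}
\y'=\x+\frac U{U'}\big(\mathcal C(\y)-\z\big),\qquad
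\bs'=\bs+p\,(\mathbf W')^{\dagger}\begin{pmatrix}-U\\U'\end{pmatrix}\underbrace{\big(U'(\mathcal C(\y')-\z)-U(\y-\x)\big)}_{\mathbf r}.
\end{equation}
The value $\mathcal C(\y)$ is not needed when $U=0$. The step is called admissible if the form $W-p\|U'\x-U\z\|^2$ is nonnegative. In both cases admissibility depends only on the weights.

\begin{lem}\label{lem:energy}
Suppose that all steps so far were admissible, and that the current form satisfies $W\ge\gamma\|\x\|^2$ with $\gamma>0$. Then the current image satisfies $\|\x-\x^*\|^2\le(c/\gamma)\|\x_0-\x^*\|^2$.
\end{lem}

All proofs are in the Appendix. The next lemma reduces the choice of weights to a problem in one real variable.

\begin{lem}\label{lem:scalar}
Let $\omega,U>0$ and $u=\log(\omega/U^2)$. Then $W\ge\gamma\|\x\|^2$ with
\begin{equation}\label{eq:gamma}
\gamma=c+\frac{\tau^2}{q/\omega+p/U^2}-q\omega-pU^2 .
\end{equation}
A denoiser step is admissible if $q(\omega'-\omega)\le\gamma$. A data step is admissible if
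\begin{equation}\label{eq:datac}
c+2\tau UU'\ge q\big(\omega+U^2U'^2/\omega\big)+p\big(U^2+U'^2\big).
\end{equation}
In particular, a step that moves $u$ to $u'$ is admissible if
\begin{align}
(qe^{u'}+p)(qe^{-u}+p)&\le\tau^2&&\text{(denoiser step)},\label{eq:admH}\\
q\cosh\tfrac{u+u'}2+p\cosh\tfrac{u-u'}2&\le\tau&&\text{(data step)}.\label{eq:admA}
\end{align}
\end{lem}

Denoiser steps increase $u$ and data steps decrease it. A round trip from $-\ell$ to $\ell$ and back multiplies both $\omega$ and $U^2$ by $e^{2\ell}$. We will choose the longest round trip that the budget allows.

\subsection{Relation to existing algorithms}
Each update minimizes a quadratic model, in the manner of Nesterov's estimate sequences \cite{nesterov}. Here the model tracks the image together with its data gradient. The data step uses the symmetry of $\mathbf C$ through the quadratic invariant of a three-term recurrence, which is the mechanism of Chebyshev acceleration \cite{golub}. Calling the two terms at different frequencies is the idea behind sliding \cite{mps}. Unlike that method, the present one has no inner subproblem, and both kinds of steps update the same model.

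\section{Theoretical Analysis}
\subsection{Optimal convergence with one call of each kind}
\begin{thm}\label{thm:one}
Let
\begin{equation}\label{eq:rho}
\rho=\max\left\{\frac{1-m}{1+\lambda\mu_{\min}},\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right\}.
\end{equation}
For every $k\ge1$,
\[
\rho^k\le\mathcal E(k,k)\le2\rho^{k-1}.
\]
The upper bound is achieved by \eqref{eq:den}--\eqref{eq:data} with the weights of Section \ref{sec:w1}.
\end{thm}

The two lower bounds combined in \eqref{eq:rho} are of classical type \cite{nem,azizian}. The new statement is that a single method meets both for nonlinear denoisers. If $\mu_{\min}=0$, then $\rho=1-m$ exactly when $\lambda\mu_{\max}\le4(1-m)/m$. For the value $m=0.1$ used in \cite{mol} and $\lambda\mu_{\max}\le36$, one data call per iteration therefore gives the factor $0.9$. The guarantee of \cite{mol} is at best about $0.9986$, with an exact solve.

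\subsection{Optimal convergence with unequal budgets}
Define $\chi,\beta,\epsilon>0$ by
\begin{equation}\label{eq:chi}
\cosh\chi=\frac{\tau^2-p^2-q^2}{2pq},\qquad \tau e^{\pm\beta}=q+pe^{\pm\chi},\qquad \cosh\epsilon=\frac{\tau-q}p .
\end{equation}
The two equations for $\beta$ agree, because their right-hand sides have product $\tau^2$. For $|u|\le\chi$, let
\[
D(u)=\sqrt{\tau^2-p^2-q^2-2pq\cosh u},\qquad \Phi(u)=\int_0^u\frac{dv}{D(v)} .
\]
The function $\Phi$ is finite, odd, and strictly increasing. For integers $n,r\ge0$, put
\begin{equation}\label{eq:hg}
h_n=\log\frac{\cosh\frac{\chi+n\beta}2}{\cosh\frac{\chi-n\beta}2},\qquad
g_r=\Phi^{-1}\big(\min\{r\,\Phi(\epsilon),\Phi(\chi)\}\big).
\end{equation}

\begin{lem}\label{lem:const}
We have $\epsilon<\chi$ and $h_n<\chi$. Both sequences in \eqref{eq:hg} start at zero and are nondecreasing and concave. Moreover,
\[
e^{-h_1}=q/a,\qquad e^{-g_1}=e^{-\epsilon}=(\sqrt\kappa-1)/(\sqrt\kappa+1),
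\]
and $h_n<nh_1$ and $g_r<rg_1$ for $n,r\ge2$.
\end{lem}

A \emph{run} in a schedule is a maximal string of consecutive calls of the same kind. The numbers $h_n$ and $g_r$ limit the progress that one run can make.

\begin{prop}\label{prop:lower}
Suppose that a schedule has denoiser runs of lengths $n_1,n_2,\ldots$ and data runs of lengths $r_1,r_2,\ldots$, with at least one run of each kind. Every algorithm with this schedule has worst-case error at least
\[
\max\Big\{\exp\Big(-\sum_ih_{n_i}\Big),\ \exp\Big(-\sum_ig_{r_i}\Big)\Big\}.
\]
This holds even if the denoiser is required to be affine.
\end{prop}

The proposed algorithm matches these limits, which gives the main result.

\begin{thm}\label{thm:main}
Let $n,r$ be positive integers with $\min\{n,r\}=1$, and let $\ell=\min\{h_n,g_r\}$. For every $k\ge1$,
\begin{equation}\label{eq:main}
e^{-(k+1)\ell}\le\mathcal E(nk,rk)\le\frac\tau\nu\,e^{-(k-1)\ell}.
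\end{equation}
In particular, $\lim_{k\to\infty}\mathcal E(nk,rk)^{1/k}=e^{-\ell}$. The upper bound is achieved by \eqref{eq:den}--\eqref{eq:data} with the weights of Section \ref{sec:w2}.
\end{thm}

Let $\bar h$ and $\bar g$ be the piecewise linear interpolants of the two sequences. Call $(N,K)$ \emph{exceptional} if $n<N/K<n+1$ and $h_n<g_1<h_{n+1}$ for some integer $n\ge1$, or if $r<K/N<r+1$ and $g_r<h_1<g_{r+1}$ for some integer $r\ge1$. By monotonicity, at most one such interval of ratios exists.

\begin{cor}\label{cor:real}
Let $k=\min\{N,K\}\ge1$ and $\ell=\min\{\bar h(N/k),\bar g(K/k)\}$. Then $\mathcal E(N,K)\ge e^{-(k+1)\ell}$. If $(N,K)$ is not exceptional, then also $\mathcal E(N,K)\le(\tau e^\chi/\nu)^2e^{-k\ell}$.
\end{cor}

\subsection{Trade-off between denoiser calls and data calls}\label{sec:trade}
When the network is the expensive part, one wants the factor $q/a$ per denoiser call. By Theorem \ref{thm:main}, this factor is attainable with $r$ data calls per denoiser call if and only if
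\begin{equation}\label{eq:inner}
r\ge\Phi(h_1)/\Phi(\epsilon).
\end{equation}
Further data calls, in any order, do not improve the worst-case rate.

When the forward model is the expensive part, one wants the Chebyshev factor $e^{-\epsilon}$ per data call. This is attainable with $n$ denoiser calls per data call if and only if $h_n\ge\epsilon$. Since $\tanh(h_n/2)=\tanh(\chi/2)\tanh(n\beta/2)$, the condition is
\[
\tanh\frac{n\beta}2\ge\varphi,\qquad \varphi=\frac{\tanh(\epsilon/2)}{\tanh(\chi/2)}=\sqrt{\frac{a+q}{a+q+2p}} .
\]
The single-oracle bounds only require $nh_1\ge\epsilon$. To compare the two conditions, fix $\lambda\mu_{\max}$, take $\mu_{\min}=0$, and let $m\to0$. Then $\chi,\beta\to0$, so $h_1\sim\chi\beta/2$ and $\epsilon\sim\varphi\chi$. The required $n$ therefore exceeds $\epsilon/h_1$ by the limiting factor
\[
\frac{\operatorname{artanh}\varphi_0}{\varphi_0}>1,\qquad \varphi_0=\sqrt{\frac2{2+\lambda\mu_{\max}}}.
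\]
This factor is unbounded as $\lambda\mu_{\max}\to0$.

\section{Implementation Details}
\subsection{Weights for equal budgets}\label{sec:w1}
We first balance \eqref{eq:sym}. Adding $t\x$ to both sides, with $t\ge0$, and absorbing it into $p\,\mathcal C$ or $q\mathcal J$ gives an equation of the same form. This increases $\tau$ and one of $p,q$ by $t$, and leaves $\nu$ unchanged. Since $e^{h_1}=1+\nu/q$ and $\cosh\epsilon=1+\nu/p$, we can lower the larger of $h_1,\epsilon$ until both equal $\ell=-\log\rho$. We then divide the equation by $q$, so that $q=1$. With these constants, set
\[
S=\sinh\ell,\qquad c=(p+2\cosh\ell)S^2,\qquad U_k=\sinh k\ell,\qquad \omega_k=U_kU_{k+1}.
\]
Iteration $k\ge1$ makes the data step $U_{k-1}\to U_k$, reports the current image as $\x_k$, and makes the denoiser step $\omega_{k-1}\to\omega_k$.

\subsection{Weights for unequal budgets}\label{sec:w2}
Here we keep the constants \eqref{eq:const}. Let $\ell=\min\{h_n,g_r\}$ and $c=qe^{-\ell}+p$. The first cycle consists of the denoiser step $0\to e^{-\ell}$ and the data step $0\to1$, after which $u=-\ell$. Define
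\begin{equation}\label{eq:Psi}
\Psi(\psi)=\log\frac{\cosh(\psi+\chi/2)}{\cosh(\psi-\chi/2)} .
\end{equation}
Each later cycle has $n$ denoiser steps followed by $r$ data steps. The $j$th denoiser step moves $u$ to the projection of $\Psi((j-n/2)\beta)$ onto $[-\ell,\ell]$. The $j$th data step moves $u$ to $\Phi^{-1}((1-2j/r)\Phi(\ell))$.

\subsection{Forward and backward propagation}
Only the four images $\x,\z,\y,\mathcal C(\y)$ are kept between steps. The weights do not depend on the total number of iterations. Dividing $c,\omega,U^2$ by a common number leaves the updates unchanged, so overflow can be avoided. The limit is the MOL reconstruction, and its robustness to measurement perturbations is therefore unaffected.

If $\mathcal H$ has a real Jacobian $\mathbf B$ at $\x^*$, implicit differentiation requires solving $\lambda\mathbf A^H\mathbf A\mathbf v+\mathbf v=\mathbf B^{\intercal}\mathbf v+\mathbf g$, where $\mathbf g$ is the gradient of the loss. This is an instance of \eqref{eq:eq}, so the same upper bounds hold for backpropagation.

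\section{Conclusion}
We determined the optimal worst-case rate for the MOL equation for every integer ratio of denoiser calls to data calls, and attained it with constant memory and no linear solve. With equal budgets, the two single-oracle limits are met together. With unequal budgets there is a trade-off, described by \eqref{eq:hg}. The lower bounds are dimension-free statements about deterministic algorithms with a prescribed schedule. We have not determined the rate for exceptional ratios or for schedules chosen adaptively, and we report no imaging experiments.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:energy}}
\begin{proof}
Let $\mathbf f=\y-\x^*$ and
\[
V=W(\bs-\bs^*)+pU^2\big(\|\mathbf f\|^2-\|\mathbf C\mathbf f\|^2\big).
\]
The second term is nonnegative, and initially $V=c\|\x_0-\x^*\|^2$. It suffices to show that admissible steps do not increase $V$.

For a pair $\Delta=(\Delta_x,\Delta_z)$, write $\Delta_w=(\tau\Delta_x-p\Delta_z)/q$. For a denoiser step and a data step, respectively, define
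\begin{align*}
Q(\Delta)&=W(\Delta)-q(\omega'-\omega)\|\Delta_x\|^2+q(\omega'-\omega)\|\mathcal J(\x)-\w-\Delta_w\|^2,\\
Q(\Delta)&=W(\Delta)-p\|U'\Delta_x-U\Delta_z\|^2+p\|\mathbf r-(U'\Delta_z-U\Delta_x)\|^2 .
\end{align*}
In both cases $Q\ge0$ by admissibility, and the quadratic part of $Q$ is $W'$. The increment $\bs'-\bs$ in \eqref{eq:den} or \eqref{eq:data} solves the normal equations of $Q$. Hence
\begin{equation}\label{eq:min}
W'(\bs'-\bs^*)=Q(\bs^*-\bs)-\min Q\le Q(\bs^*-\bs).
\end{equation}

For a denoiser step,
\[
Q(\bs^*-\bs)=W(\bs-\bs^*)+q(\omega'-\omega)\big(\|\mathcal J(\x)-\mathcal J(\x^*)\|^2-\|\x-\x^*\|^2\big)\le W(\bs-\bs^*),
\]
and the second term of $V$ does not change.

For a data step, let $\mathbf f'=\y'-\x^*$. The definition of $\y'$ gives $U'(\x-\x^*)-U(\z-\mathcal C(\x^*))=U'\mathbf f'-U\mathbf C\mathbf f$. Thus
\[
Q(\bs^*-\bs)=W(\bs-\bs^*)-p\|U'\mathbf f'-U\mathbf C\mathbf f\|^2+p\|U'\mathbf C\mathbf f'-U\mathbf f\|^2 .
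\]
Since $\mathbf C$ is Hermitian, the cross terms of the last two squares cancel, and
\[
Q(\bs^*-\bs)=V-pU'^2\big(\|\mathbf f'\|^2-\|\mathbf C\mathbf f'\|^2\big).
\]
Together with \eqref{eq:min}, this gives $V'\le V$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}
\begin{proof}
From $\tau\x=q\w+p\z$ and the Cauchy--Schwarz inequality,
\[
\tau^2\|\x\|^2\le(q/\omega+p/U^2)\big(q\omega\|\w\|^2+pU^2\|\z\|^2\big).
\]
This proves \eqref{eq:gamma} and the first criterion. Condition \eqref{eq:admH} says that $(q\omega'+pU^2)(q/\omega+p/U^2)\le\tau^2$, which implies $q(\omega'-\omega)\le\gamma-c$. Next,
\[
W-p\|U'\x-U\z\|^2=(c-q\omega-pU^2-pU'^2)\|\x\|^2+q\omega\|\w\|^2+2UU'\,\Re\langle\x,\tau\x-q\w\rangle .
\]
The minimum over $\w$ is at $\w=UU'\x/\omega$, which gives \eqref{eq:datac}. Finally, $\omega/(UU')=e^{(u+u')/2}$ and $U'/U=e^{(u-u')/2}$. Dropping $c$ from \eqref{eq:datac} and dividing by $2UU'$ gives \eqref{eq:admA}.
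\end{proof}

\subsection{Proof of Lemma \ref{lem:const}}
\begin{proof}
We have $D(\epsilon)^2=(\tau-q)^2-p^2=\nu(\nu+2p)>0$, so $\epsilon<\chi$ and $g_1=\epsilon$. The formula for $e^{-\epsilon}$ follows from $\cosh\epsilon=(\kappa+1)/(\kappa-1)$. Since $D$ is strictly decreasing on $[0,\chi]$, the function $\Phi^{-1}$ is increasing and strictly concave on $[0,\Phi(\chi)]$. This proves the claims about $g_r$.

The function $\Psi$ in \eqref{eq:Psi} is odd, tends to $\chi$ at infinity, and has derivative $2\sinh\chi/(\cosh\chi+\cosh2\psi)$. Hence $h_n=\Psi(n\beta/2)$ is increasing, strictly concave, and less than $\chi$. By \eqref{eq:chi}, for all real $s$,
\begin{equation}\label{eq:star}
q\cosh s+p\cosh(s\pm\chi)=\tau\cosh(s\pm\beta).
\end{equation}
Taking the upper sign and $s=-(\chi+\beta)/2$ gives $qe^{h_1}=\tau-p=a$.
\end{proof}

\subsection{An addition formula}
The following lemma is a real form of Euler's addition theorem for elliptic integrals. It is used for both the upper and the lower bounds.

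\begin{lem}\label{lem:euler}
Let $-\chi\le u'<u\le\chi$, $\sigma=(u+u')/2$, and $\delta=(u-u')/2$.

(i) If $\Phi(u)-\Phi(u')=2\Phi(\epsilon)$, then
\begin{equation}\label{eq:euler}
q\cosh\sigma+p\cosh\delta=\tau,\qquad p\sinh\delta+q\sinh\sigma=D(u'),\qquad p\sinh\delta-q\sinh\sigma=D(u).
\end{equation}

(ii) If $\Phi(u)-\Phi(u')\le2\Phi(\epsilon)$ and $u,u'\in[-h_1,h_1]$, then \eqref{eq:admA} holds.
\end{lem}
\begin{proof}
Define $s_1>0$ by $q\cosh s_1=a$. Then $s_1>h_1$. For $|s|\le s_1$, let $d(s)\ge0$ solve $q\cosh s+p\cosh d(s)=\tau$, and put $E_\pm(s)=p\sinh d(s)\pm q\sinh s$. Expanding the squares gives
\[
\tau^2-E_\pm(s)^2=p^2+q^2+2pq\cosh(s\mp d(s)).
\]
Thus $|s\mp d(s)|\le\chi$ and $|E_\pm(s)|=D(s\mp d(s))$. Implicit differentiation gives, for $|s|<s_1$,
\begin{equation}\label{eq:der}
1\pm d'(s)=\frac{E_\mp(s)}{p\sinh d(s)} .
\end{equation}
On $[0,s_1]$, the function $E_-$ decreases strictly from a positive to a negative value. Let $s_0$ be its zero, so that $s_0+d(s_0)=\chi$. On $(-s_0,s_0)$ both $E_+$ and $E_-$ are positive. By \eqref{eq:der}, $\Phi(s+d(s))-\Phi(s-d(s))$ is then constant on $[-s_0,s_0]$, and its value at $s=0$ is $2\Phi(\epsilon)$. The left endpoint $s-d(s)$ starts at $-\chi$, and the right endpoint $s+d(s)$ ends at $\chi$. By continuity, every pair in (i) occurs. This proves (i).

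For (ii), we may assume $\sigma\ge0$ by symmetry. Suppose that $\delta>d(\sigma)$. If $\sigma\le s_0$, then $\Phi(u)-\Phi(u')>2\Phi(\epsilon)$, a contradiction. If $\sigma>s_0$, we use that $s+d(s)$ decreases on $[s_0,s_1]$, by \eqref{eq:der}. Then $u>\sigma+d(\sigma)\ge s_1>h_1$, again a contradiction. Hence $\delta\le d(\sigma)$, which is \eqref{eq:admA}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
We begin with the standard resisting-oracle argument \cite{nem}. Let $\mathcal V_j$ be the span of the first $j$ coordinate vectors $\mathbf e_1,\ldots,\mathbf e_j$ of $\mathbb C^d$.

\begin{lem}\label{lem:hide}
Let $\mathbf C,\mathbf J$ be real $d\times d$ matrices of norm at most one, with $\mathbf C$ symmetric. Let $\bxi\ne0$ solve \eqref{eq:sym} for the maps $\mathcal C_0(\y)=\mathbf C\y+\mathbf v_1$ and $\mathcal J_0(\y)=\mathbf J\y+\mathbf v_2$. Consider a schedule of $T$ calls and integers $0=k_0\le\dots\le k_T<d$. Suppose that the map used by the $i$th call sends $\mathcal V_{k_{i-1}}$ into $\mathcal V_{k_i}$. Then every algorithm with this schedule has worst-case error at least $|\xi_d|/\|\bxi\|$.
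\end{lem}
\begin{proof}
Replacing $\mathbf C$ by $(1-\eta)\mathbf C$ preserves the subspace condition, and the solution depends continuously on $\eta$. We may therefore assume $\|\mathbf C\|<1$.

Take $M\ge d+T+1$ and $\x_0=0$. For an $M\times d$ matrix $\mathbf Q$ with orthonormal columns, put $\mathcal C(\x)=\mathbf Q\,\mathcal C_0(\mathbf Q^H\x)$ and $\mathcal J(\x)=\mathbf Q\mathcal J_0(\mathbf Q^H\x)$. The matrix $((\tau-1)\mathbf I-p\mathbf Q\mathbf C\mathbf Q^H)/\lambda$ has its spectrum in $(\mu_{\min},\mu_{\max})$. Let $\mathbf A$ be its positive square root, and solve $\lambda\mathbf A^H\mathbf b=p\mathbf Q\mathbf v_1$. This is an instance of \eqref{eq:eq}, and its solution is $\mathbf Q\bxi$.

Choose the columns of $\mathbf Q$ while the algorithm runs. After the $i$th query $\y_i$ arrives, choose columns $k_{i-1}+1,\ldots,k_i$ orthogonal to the earlier columns and to $\y_1,\ldots,\y_i$. At the end, choose the remaining columns orthogonal to all queries and to the output $\hat\x$. Then $\mathbf Q^H\y_i\in\mathcal V_{k_{i-1}}$, so the $i$th answer depends only on the first $k_i$ columns, and the construction is consistent. The last column is orthogonal to $\hat\x$, so $\|\hat\x-\mathbf Q\bxi\|\ge|\xi_d|$.
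\end{proof}

\begin{proof}[Proof of the bound for denoiser runs]
Let $N=\sum_in_i$ and $d=N+1$. Divide $1,\ldots,N$ into consecutive blocks of lengths $n_1,n_2,\ldots$. Start from the auxiliary value $\xi_0=1$. On a block $i+1,\ldots,i+n$, put
\[
\xi_{i+j}=\xi_i\,\frac{\cosh(\psi_j-\chi/2)}{\cosh(\psi_0-\chi/2)},\qquad\psi_j=(j-n/2)\beta .
\]
Then $\xi_{i+n}=e^{-h_n}\xi_i$, so $\xi_N=\exp(-\sum_ih_{n_i})$. Apply \eqref{eq:star} with the upper sign and $s=\psi_{j-1}-\chi/2$. Since $\psi_{j-1}=-\psi_{n+1-j}$, we obtain
\begin{equation}\label{eq:flip1}
\tau\xi_{i+j}=p\,\xi_{i+n+1-j}+q\,\xi_{i+j-1},\qquad1\le j\le n .
\end{equation}
Let $t=q/a$ and $\xi_{N+1}=t\xi_N/\sqrt{1-t^2}$. Let $\mathbf C$ reverse the coordinates within each block and fix the last coordinate. Define $\mathbf J$ by
\[
(\mathbf J\y)_1=0,\qquad(\mathbf J\y)_j=y_{j-1}\quad(2\le j\le N),\qquad(\mathbf J\y)_{N+1}=\sqrt{1-t^2}\,y_N+t\,y_{N+1}.
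\]
Its nonzero rows are orthonormal, so $\|\mathbf J\|\le1$. By \eqref{eq:flip1} and the choice of $\xi_{N+1}$, the vector $\bxi=(\xi_1,\ldots,\xi_{N+1})$ satisfies $\tau\bxi=p\mathbf C\bxi+q(\mathbf J\bxi+\mathbf e_1)$. Hence
\[
a^2\|\bxi\|^2\le\|\tau\bxi-p\mathbf C\bxi\|^2\le q^2(\|\bxi\|^2+1).
\]
It follows that $\|\bxi\|\le t/\sqrt{1-t^2}$ and $\xi_{N+1}/\|\bxi\|\ge\xi_N$.

The map $\y\mapsto\mathbf J\y+\mathbf e_1$ sends $\mathcal V_{j-1}$ into $\mathcal V_j$ for $j\le N$. The matrix $\mathbf C$ preserves $\mathcal V_j$ when $j=0$ or $j$ ends a block. Lemma \ref{lem:hide} therefore applies, with $k_i$ the number of denoiser calls among the first $i$ calls.
\end{proof}

\begin{proof}[Proof of the bound for data runs]
In this construction $\mathbf J$ reverses the blocks and $\mathbf C$ is tridiagonal.

\emph{One block.} For a run of length $r$, we construct $\xi_j\ge0$, $\delta_j>0$ and $\theta_j\in[0,1]$ for $1\le j\le r$, and $\phi_0,\ldots,\phi_r\ge0$, such that
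\begin{equation}\label{eq:flux}
\phi_{j-1}=(e^{2\delta_j}-1)\theta_j\xi_j^2,\qquad\phi_j=(1-e^{-2\delta_j})(1-\theta_j)\xi_j^2 .
\end{equation}
Writing $\zeta_j=(\theta_je^{\delta_j}+(1-\theta_j)e^{-\delta_j})\xi_j$, we also require
\begin{equation}\label{eq:flip2}
\tau\xi_j=p\,\zeta_j+q\,\xi_{r+1-j},\qquad\phi_r=e^{-2g_r}\phi_0>0 .
\end{equation}

Suppose first that $g_r<\chi$. Put $u_j=\Phi^{-1}((r-2j)\Phi(\epsilon))$ and $D_j=D(u_j)>0$ for $0\le j\le r$. Let $\sigma_j$ and $\delta_j$ be the midpoint and half-length of $[u_j,u_{j-1}]$, and set
\[
\theta_j=\frac{D_j}{D_{j-1}+D_j},\qquad\xi_j^2=\frac{p\,e^{\sigma_j}}{D_{j-1}D_j},\qquad\phi_j=\frac{e^{u_j}}{D_j}.
\]
By \eqref{eq:euler}, $D_j+D_{j-1}=2p\sinh\delta_j$ and $D_j-D_{j-1}=2q\sinh\sigma_j$. The first identity gives \eqref{eq:flux}. The two together give
\[
p\zeta_j=(p\cosh\delta_j+q\sinh\sigma_j)\xi_j=(\tau-qe^{-\sigma_j})\xi_j .
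\]
The symmetry $u_{r-j}=-u_j$ gives $\xi_{r+1-j}=e^{-\sigma_j}\xi_j$ and $\phi_r/\phi_0=e^{-2u_0}=e^{-2g_r}$. This proves \eqref{eq:flip2}.

Suppose next that $g_r=\chi$, so that $r\ge2$. Take the pair in Lemma \ref{lem:euler}(i) with $u=\chi$. It satisfies $\sigma+\delta=\chi$ and $p\sinh\delta=q\sinh\sigma$, and hence $pe^{\pm\delta}=\tau-qe^{\mp\sigma}$. Set $\delta_j=\delta$ for all $j$, and
\[
\theta_1=1,\qquad\xi_1=e^{\sigma/2},\qquad\xi_r=e^{-\sigma/2},\qquad\phi_0=2e^{\chi}\sinh\delta,\qquad\phi_r=2e^{-\chi}\sinh\delta .
\]
Set all other $\theta_j,\xi_j,\phi_j$ to zero. Substitution verifies \eqref{eq:flux} and \eqref{eq:flip2}.

\emph{Joining the blocks.} Let $K=\sum_ir_i$ and $d=K+1$. The relations are preserved when a block's $\xi_j$ are multiplied by a positive number and its $\phi_j$ by the square of that number. We can thus concatenate the blocks so that \eqref{eq:flux} holds for $1\le j\le K$, with $\phi_0=1$ and $\phi_K=\exp(-2\sum_ig_{r_i})$. Append
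\[
\theta_d=1,\qquad e^{\delta_d}=\cosh\epsilon,\qquad\xi_d=\sqrt{\phi_K}/\sinh\epsilon,\qquad\phi_d=0 .
\]
Then \eqref{eq:flux} also holds for $j=d$, and $\tau\xi_d=p\zeta_d+q\xi_d$. Let $\mathbf J$ reverse each block and fix the last coordinate. We have
\begin{equation}\label{eq:vec}
\tau\bxi=p\,\bzeta+q\,\mathbf J\bxi .
\end{equation}

\emph{The matrix $\mathbf C$.} We obtain $\mathbf C$ by compressing a symmetric orthogonal matrix, as in the dilation theory of contractions \cite{halmos}. Let $\mathbf f_j^\pm$, $1\le j\le d$, be an orthonormal basis of $\mathbb R^{2d}$. Define the isometry $\mathbf T\mathbf e_j=\sqrt{\theta_j}\,\mathbf f_j^-+\sqrt{1-\theta_j}\,\mathbf f_j^+$ and the diagonal map $\mathbf L\mathbf f_j^\pm=e^{\mp\delta_j}\mathbf f_j^\pm$. Then $\bzeta=\mathbf T^{\intercal}\mathbf L\mathbf T\bxi$.

For $j<d$, consider the projections of $\mathbf L\mathbf T\bxi$ and $\mathbf T\bxi$ onto the plane spanned by $\mathbf f_j^+$ and $\mathbf f_{j+1}^-$. By \eqref{eq:flux}, their squared norms differ by $-\phi_j+\phi_j=0$. Some reflection of this plane therefore maps the second projection to the first. Let $\mathbf R$ be the direct sum of these reflections and the identity on $\mathbf f_1^-$ and $\mathbf f_d^+$. Both vectors have zero component along $\mathbf f_d^+$, so
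\[
\mathbf L\mathbf T\bxi-\mathbf R\mathbf T\bxi\in\mathbb R\mathbf f_1^-,\qquad\|\mathbf L\mathbf T\bxi\|^2=\|\bxi\|^2+\phi_0 .
\]
The matrix $\mathbf C=\mathbf T^{\intercal}\mathbf R\mathbf T$ is symmetric and tridiagonal, with $\|\mathbf C\|\le1$. It satisfies $\bzeta=\mathbf C\bxi+\mathbf v_1$ for some $\mathbf v_1\in\mathbb R\mathbf e_1$. Moreover, $\|\bzeta\|^2\le\|\bxi\|^2+1$.

By \eqref{eq:vec}, $\|\bzeta\|\ge\|\bxi\|\cosh\epsilon$. Hence $\|\bxi\|\le1/\sinh\epsilon$ and $\xi_d/\|\bxi\|\ge\sqrt{\phi_K}$. The map $\y\mapsto\mathbf C\y+\mathbf v_1$ sends $\mathcal V_{j-1}$ into $\mathcal V_j$, and $\mathbf J$ preserves $\mathcal V_j$ when $j=0$ or $j$ ends a block. Lemma \ref{lem:hide} applies, with $k_i$ the number of data calls among the first $i$ calls.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
\begin{proof}
By adding unused calls, we may assume that exactly $k$ calls of each kind are made. Lemma \ref{lem:const} gives $\sum_ih_{n_i}\le kh_1$ and $\sum_ig_{r_i}\le kg_1$. The lower bound now follows from Proposition \ref{prop:lower}.

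For the upper bound, the balanced constants of Section \ref{sec:w1} satisfy
\[
q=1,\qquad\tau-p=e^\ell,\qquad\tau-1=p\cosh\ell,\qquad pS=e^\ell+1 .
\]
The first data step is admissible because $c\ge pS^2$. After it, $W=\omega_1\|\x\|^2+pS^2\|\z\|^2$, so the first denoiser step is also admissible. Since this form is diagonal and $U_0=0$, we have $\x_1=\x_0$. This proves the bound for $k=1$.

Let $k\ge2$. At the data step, $\omega=U_{k-1}U_k$. Condition \eqref{eq:datac} becomes
\[
c\ge p\big(U_{k-1}^2+U_k^2-2U_{k-1}U_k\cosh\ell\big)=pS^2,
\]
which holds. To bound $\gamma$ after this step, use $\tau^2/X\ge2\tau U_k^2-U_k^4X$ in \eqref{eq:gamma}, with $X=1/\omega_{k-1}+p/U_k^2$. This gives
\[
\gamma\ge c+2e^\ell U_k^2-\omega_{k-1}-U_k^3/U_{k-1}.
\]
The hyperbolic sines satisfy $e^\ell U_k=U_{k+1}-Se^{-k\ell}$, $U_k^2=U_{k-1}U_{k+1}+S^2$, and $U_k\le2U_{k-1}\cosh\ell$. Hence
\[
2e^\ell U_k^2=2\omega_k-S(1-e^{-2k\ell}),\qquad U_k^3/U_{k-1}\le\omega_k+2S^2\cosh\ell .
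\]
Using also $\omega_k-\omega_{k-1}=S\sinh2k\ell$ and $pS\ge1$, we obtain
\[
\gamma\ge pS^2+S\sinh2k\ell-S(1-e^{-2k\ell})\ge S\cosh2k\ell .
\]
In particular, $\gamma\ge\omega_k-\omega_{k-1}$, so the next denoiser step is admissible. By Lemma \ref{lem:energy},
\[
\frac{\|\x_k-\x^*\|^2}{\|\x_0-\x^*\|^2}\le\frac{e^\ell+1+\sinh2\ell}{\cosh2k\ell}\le(1+2\rho+2\rho^2-\rho^4)\rho^{2k-2}\le4\rho^{2k-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:real}}
\begin{proof}
\emph{Lower bounds.} Pad the schedule to exactly $N$ denoiser calls and $K$ data calls, and let $k=\min\{N,K\}$. There are at most $k+1$ runs of each kind. Adding empty runs and applying Jensen's inequality gives
\[
\sum_ih_{n_i}\le(k+1)\,\bar h\Big(\frac N{k+1}\Big)\le(k+1)\,\bar h(N/k).
\]
The same argument applies to the data runs. Proposition \ref{prop:lower} gives the lower bounds in both statements.

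\emph{Upper bound in the theorem.} We check the steps of Section \ref{sec:w2}. Initially $W=(qe^{-\ell}+p)\|\x\|^2$, so the first denoiser step is admissible. After it, $W=p\|\x\|^2+qe^{-\ell}\|\w\|^2$, so the first data step is admissible.

Let $u=\Psi(\psi)$ and $u'=\Psi(\psi+\beta)$. The two signs in \eqref{eq:star} give
\[
qe^{u'}+p=\tau\,\frac{\cosh(\psi+\chi/2)}{\cosh(\psi+\beta-\chi/2)},\qquad qe^{-u}+p=\tau\,\frac{\cosh(\psi+\beta-\chi/2)}{\cosh(\psi+\chi/2)} .
\]
Thus consecutive points of the sequence $\Psi((j-n/2)\beta)$, $0\le j\le n$, satisfy \eqref{eq:admH} with equality. This sequence runs from $-h_n$ to $h_n$, so its projection runs from $-\ell$ to $\ell$. Projection either makes a step trivial or replaces $[u,u']$ by a subinterval. A trivial step is admissible because $W\ge0$, and passing to a subinterval preserves \eqref{eq:admH}.

If $r=1$, the data step moves $\ell$ to $-\ell$, and \eqref{eq:admA} holds because $\ell\le\epsilon$. If $r>1$, then $n=1$ and $\ell\le h_1$. Each data step lowers $\Phi(u)$ by $2\Phi(\ell)/r\le2\Phi(\epsilon)$, so Lemma \ref{lem:euler}(ii) applies. Hence all steps are admissible.

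After $k$ cycles, we have used at most $nk$ denoiser calls and $rk$ data calls, and $u=-\ell$ and $U^2=e^{2(k-1)\ell}$. By \eqref{eq:gamma}, $\gamma\ge U^2D(\ell)^2/(qe^\ell+p)$. Therefore
\[
\frac c\gamma\le\frac{(qe^{-\ell}+p)(qe^\ell+p)}{D(\ell)^2}\,e^{-2(k-1)\ell}\le\frac{\tau^2}{D(\ell)^2}\,e^{-2(k-1)\ell}.
\]
If $r=1$, then $D(\ell)^2\ge D(\epsilon)^2\ge\nu^2$. If $n=1$, then $q\cosh\ell\le a$, so $D(\ell)^2\ge a^2-q^2\ge\nu^2$. Lemma \ref{lem:energy} now gives \eqref{eq:main}.

\emph{Upper bound in the corollary.} Suppose that $N\ge K=k$; the other case is symmetric. Let $n=\lfloor N/k\rfloor$, and write $N=nk_1+(n+1)k_2$ with $k_1+k_2=k$. Run $k_1$ cycles of type $(n,1)$, restart from the output, and run $k_2$ cycles of type $(n+1,1)$. By \eqref{eq:main}, the error is at most
\[
(\tau e^\chi/\nu)^2\exp\big(-k_1\min\{h_n,g_1\}-k_2\min\{h_{n+1},g_1\}\big).
\]
If $(N,K)$ is not exceptional, then $k_2=0$, or $h_{n+1}\le g_1$, or $g_1\le h_n$. In each case the exponent equals $-k\ell$.
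\end{proof}

\end{document}
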